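\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\IGP}{\mathcal{IGP}}
\newcommand{\aI}{a_{\IGP}}
\newcommand{\ap}{a_{\rm perc}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A percolation transition at the greedy threshold\\ of the maximum-average submatrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the level sets of the maximum-average submatrix problem percolate, for $k\times k$ principal submatrices of a symmetric $N\times N$ Gaussian matrix with $1\ll k\ll N$. In units of $\sqrt{\log(N/k)/k}$ the largest average is $2$, and the incremental greedy procedure reaches $\aI=4\sqrt2/3$, far beyond the freezing transition predicted at $\sqrt2$. We say that a level set percolates if it contains paths of small moves that renew their rows arbitrarily many times without returning. We prove that the percolation threshold is exactly $\aI$. Below it, the output of the greedy procedure lies in a percolating cluster. At a level $\aI<a<2$, arbitrarily long paths must keep an overlap with their distant past, and the infimum of this overlap is $[(a-\aI)/(2-\aI)]^{2/3}$. The upper bound covers paths of any length and shape, and rests on an approximately submodular entropy. We do not determine the threshold for a single path between two disjoint submatrices.
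\end{abstract}

\maketitle

The maximum-average submatrix (MAS) problem asks for the $k\times k$ submatrix of an $N\times N$ matrix $J$ whose entries have the largest mean. For Gaussian $J$ and $1\ll k\ll N$ its equilibrium and algorithmic thresholds are available in closed form, and they do not match. Measure averages in units of $\sqrt{\log(N/k)/k}$. Erba, Krzakala, P\'erez and Zdeborov\'a \cite{EKPZ} found with the replica method that typical submatrices freeze at average $\sqrt2$. Yet the Incremental Greedy Procedure ($\IGP$) of \cite{GL} reaches
\begin{equation}
 \aI=\frac{4\sqrt2}{3}\approx1.886 .
\end{equation}
They left open which out-of-equilibrium property of the landscape accounts for this. A later Franz--Parisi analysis \cite{EKOZ} found many rare clusters in the frozen phase, but no property that changes at $\aI$.

The same puzzle arises in the binary perceptron, where algorithms are believed to exploit rare, well-connected regions of solutions \cite{Baldassi}. Abbe, Li and Sly \cite{ALS} proved that a connected ``wide web'' of solutions exists at small constraint density, and asked whether its threshold coincides with the algorithmic one. Barbier \cite{Barbier} has studied, with physics methods, the solutions that lie on arbitrarily long paths. Kent-Dobias \cite{KD} has probed the connectivity of level sets with persistent random walkers.

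In this paper we prove that for the principal MAS problem the two thresholds coincide, when connectivity is measured by long paths. Arbitrarily long non-returning paths of solutions exist below $\aI$ and do not exist above it. We also compute the order parameter of the transition, namely the least overlap that an arbitrarily long path must keep with its past. It vanishes up to $\aI$, then grows continuously with exponent $2/3$. Thus $\aI$ can be read off the connectivity of the level sets of one fixed matrix, without reference to any class of algorithms.

The earlier rigorous results concern non-symmetric matrices, in various ranges of $k$. The optimum $2$ and the typical local maximum $\sqrt2$ were found in \cite{BDN}. Gamarnik and Li \cite{GL} analysed $\IGP$ and established an overlap gap property (OGP) for pairs above $10/(3\sqrt3)\approx1.925$; see \cite{HK} for tensors. To our knowledge this was the only known obstruction to paths of solutions. Bhamidi, Gamarnik and Gong \cite{BGG} showed that $\IGP$ is optimal among online algorithms, using the branching OGP of Huang and Sellke \cite{HS}. That property forbids highly branching trees of solutions above $\aI$. It does not by itself forbid a path, which need not contain such a tree. The closest precedent for a sharp bound from a single path is Wein's argument for independent sets \cite{Wein}. It uses that every subset of an independent set is independent. Here only the total of the entries is constrained, and a submatrix can make up for poor rows with exceptionally good ones.

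\section{The model}

Let $J$ be a symmetric $N\times N$ matrix with zero diagonal and i.i.d.\ standard Gaussian entries above the diagonal. Put $m=k/N$ and $L=\log(1/m)$. Throughout,
\begin{equation}\label{eq.regime}
 k\to\infty,\qquad m\to0
\end{equation}
as $N\to\infty$, at arbitrary rates. Our results therefore also hold in the iterated limit of \cite{EKPZ}, where $m\to0$ after $N\to\infty$. We write w.h.p.\ for ``with probability tending to one''.

For a set of rows $P\subset[N]$ we define its size, its rescaled sum and its \emph{excess} by
\begin{equation}
\begin{gathered}
 x(P)=\frac{|P|}{k},\qquad a(P)=\frac{1}{k^{3/2}\sqrt L}\sum_{u,v\in P}J_{uv},\\
 G(P)=a(P)-\aI\,x(P)^{3/2}.
\end{gathered}
\end{equation}
A \emph{configuration} is a set $S$ of $k$ rows. Its principal submatrix has average $a(S)\sqrt{L/k}$, and $G(S)=a(S)-\aI$. The level set $\cL_a$ consists of the configurations with $a(S)\ge a$.

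In this setting $\IGP$ forms $k$ disjoint groups of $\lfloor N/k\rfloor$ rows. It takes from each group in turn the row with the largest sum towards the rows already chosen. The excess $G(P)$ measures by how much $P$ beats $\IGP$ stopped at the same size.

A \emph{swap path} is a sequence of sets of equal size in which each step exchanges at most one row. \emph{Clusters} are the connected components of $\cL_a$ under swaps. A \emph{$\delta$-path} may exchange up to $\delta k$ rows per step, and \emph{$\delta$-components} are defined accordingly.

The number of steps of a path says little, since a path can move for a long time without going anywhere. We say that a path has \emph{span $M$ at overlap $q$} if it can be cut into $M$ consecutive non-empty pieces so that
\begin{equation}
 |S\cap S'|\le qk
\end{equation}
whenever $S$ is in piece $i$, $S'$ is in piece $j$, and $|i-j|\ge2$. The pieces may have any number of steps. Paths of unbounded span at overlap $0$ play the role of the infinite self-avoiding paths of percolation theory.

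\section{Percolation analysis of the level sets}

Our main result locates the threshold for long paths at every overlap. All proofs are in the Supplemental Materials (SM).

\begin{theorem}\label{thm.main}
Assume \eqref{eq.regime}, fix $q\in[0,1)$ and let
\begin{equation}
 \ap(q)=\aI+(2-\aI)\,q^{3/2}.
\end{equation}
(i) If $a<\ap(q)$, there is $\gamma>0$ such that w.h.p.\ $\cL_a$ contains a swap path of span at least $m^{-\gamma}$ at overlap $q$.

\noindent(ii) If $a>\ap(q)$, there are $M,\delta,\gamma>0$, depending only on $a$ and $q$, such that for large $N$, with probability at least $1-e^{-\gamma kL}$, the set $\cL_a$ contains no $\delta$-path of span $M$ at overlap $q$.
\end{theorem}

The next result says that the algorithm lands in the percolating cluster. Call a configuration \emph{$\varepsilon$-greedy} if its rows can be ordered so that every initial segment $P$ has $G(P)\ge-\varepsilon$.

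\begin{theorem}\label{thm.web}
Assume \eqref{eq.regime} and fix $\varepsilon\in(0,1)$. W.h.p.:

\noindent(i) The output of $\IGP$ is $\varepsilon$-greedy.

\noindent(ii) All $\varepsilon$-greedy configurations lie in one cluster of $\cL_{\aI-4\varepsilon}$. This cluster contains a swap path of span at least $m^{-\varepsilon/2}$ at overlap $0$.

\noindent(iii) For every set $U$ of at most $m^{-\varepsilon/2}k$ rows, any two $\varepsilon$-greedy configurations disjoint from $U$ are joined in this cluster by a swap path that uses no row of $U$.
\end{theorem}

Above $\aI$ the opposite holds: sets of $O(k)$ rows suffice to take every cluster apart. Given $\eta>0$, say that a set of rows $U$ \emph{pins} a configuration $S$ if
\begin{equation}
 G(S\cap U)\ge G(S)-\eta ,
\end{equation}
that is, if the rows in $U$ account for the excess of $S$ up to $\eta$. Given also $K$ and $\delta$, we define the depth of a family $\cF$ of configurations in analogy with the tree-depth of a graph. Only the empty family has depth $0$. The family $\cF$ has depth at most $j+1$ if, for each of its $\delta$-components $\cC$, there is a set $U$ of at most $Kk$ rows such that the members of $\cC$ not pinned by $U$ form a family of depth at most $j$.

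\begin{theorem}\label{thm.depth}
Assume \eqref{eq.regime}. For every $\eta>0$ there are $K,\ell,\delta,\gamma>0$ such that for large $N$, with probability at least $1-e^{-\gamma kL}$, every family of configurations has depth at most $\ell$.
\end{theorem}

Theorem \ref{thm.depth} is the main step towards Theorem \ref{thm.main}(ii), and its mechanism is as follows. We attach to each set of $O(k)$ rows a \emph{slack} $f(P)$. Informally, $e^{kLf(P)}$ is the expected number of submatrices that look like $P$ once the noise has been removed. The slack is non-negative and submodular, up to small errors.

A submatrix can beat $\IGP$ only by passing a barrier: in whatever order its rows are assembled, some intermediate set has larger slack than the final one. Now follow a path of such submatrices, keeping track of a way to assemble the current one. Submodularity shows that the newly arriving rows can always be added at a slack lower, by a fixed amount, than the maximum needed at the start. So the barrier drops once the $O(k)$ rows used at the start are given for free. This can happen only a bounded number of times.

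Set functions of the form ``vertices minus edges'' and their closed sets come from the work of Shelah and Spencer \cite{SS} and Hrushovski \cite{Hr}. Our uncrossing step is modelled on the monotonicity argument for graph searching of Bienstock and Seymour \cite{BS}. The paths in Theorems \ref{thm.main}(i) and \ref{thm.web} adapt the nested interpolation of \cite{ALS}.

\section{The phase diagram}

For $a<2$, let $q_{\min}(a)$ be the infimum of the overlaps at which $\cL_a$ contains, w.h.p., paths of every fixed span. Theorem \ref{thm.main} gives
\begin{equation}\label{eq.qmin}
 q_{\min}(a)=\left(\frac{\max(a-\aI,0)}{2-\aI}\right)^{2/3}.
\end{equation}

\paragraph*{Percolating phase ---}
For $a<\aI$ we have $q_{\min}=0$. One cluster contains the output of $\IGP$ together with paths of diverging span. The greedy configurations that survive the deletion of $O(k)$ rows remain connected to one another. None of this changes at $\sqrt2$, where typical configurations are predicted to freeze \cite{EKPZ}.

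\paragraph*{Pinned phase ---}
For $\aI<a<2$ solutions exist but do not percolate. By a first moment bound, a set of $xk\le k$ rows has excess at most $(2-\aI)x^{3/2}+o(1)$. A member of $\cL_a$ pinned by $U$ therefore has at least $(q_{\min}(a-\eta)-o(1))k$ rows in $U$. By Theorem \ref{thm.depth}, a bounded number of rounds of deleting such configurations, with one set $U$ per component and round, empties the level set. The value \eqref{eq.qmin} is approached by paths that keep an optimal core fixed and renew all other rows greedily.

\paragraph*{UNSAT phase ---}
As $a\to2$ the core fills the whole submatrix and $q_{\min}\to1$. For $a>2$ the level set is empty w.h.p.

\section{Long-range order and evolving matrices}

A second standard signature of percolation is that two distant points are connected with non-vanishing probability. It gives the same threshold.

\begin{corollary}\label{cor.lro}
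Assume \eqref{eq.regime}, let $N$ be even, and split the rows into two fixed halves. Choose a configuration in each half, by rules that see only the entries inside that half.

\noindent(i) If $a<\aI$ and both rules are $\IGP$, the two configurations lie w.h.p.\ in the same cluster of $\cL_a$.

\noindent(ii) If $a>\aI$, there are $\delta,\gamma>0$ such that, for large $N$ and any two rules, they are joined by a $\delta$-path in $\cL_a$ with probability at most $e^{-\gamma kL}$.
\end{corollary}

The absence of percolation is also an obstruction to algorithms. Let $J^{(0)}=J$, and obtain $J^{(t)}$ from $J^{(t-1)}$ by resampling row and column number $t$ modulo $N$.

\begin{corollary}\label{cor.track}
Assume \eqref{eq.regime} and let $a>\aI$. There are $M,\delta>0$ such that w.h.p.\ there is no $\delta$-path $(S_t)_{0\le t<MN}$ in which each $S_t$ belongs to the level set $\cL_a$ of $J^{(t)}$.
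\end{corollary}

Hence no procedure can keep returning solutions above $\aI$ along this sequence while changing its output by at most $\delta k$ rows per step. This holds even with unlimited computing time and advance knowledge of the whole sequence.

\section{Conclusions}

For principal submatrices of a symmetric Gaussian matrix with $1\ll k\ll N$, the greedy value $4\sqrt2/3$ is the point where the level sets stop percolating. This identifies an out-of-equilibrium transition of the kind sought in \cite{EKPZ,EKOZ}. It also confirms, for this model and this notion of connectivity, the proposal that algorithms enter a frozen phase through an extended cluster of solutions.

Three questions remain open. First, the wide web of \cite{ALS} is defined by its diameter. Our results bound the span above $\aI$ by a constant, but do not exclude a path between two disjoint solutions slightly above $\aI$. We conjecture that there is none. Second, our paths may have exponentially many steps, and we prove nothing about whether Glauber dynamics finds them. Third, we have not treated non-symmetric matrices, tensors, or submatrices of fixed relative size $m$.

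\begin{thebibliography}{99}
\bibitem{EKPZ} V. Erba, F. Krzakala, R. P\'erez and L. Zdeborov\'a, Statistical mechanics of the maximum-average submatrix problem, arXiv:2303.05237.
\bibitem{GL} D. Gamarnik and Q. Li, Finding a large submatrix of a Gaussian random matrix, Ann. Statist. \textbf{46}, 2511 (2018).
\bibitem{EKOZ} V. Erba, N. M. Kupferschmid, R. P\'erez Ortiz and L. Zdeborov\'a, The maximum-average subtensor problem: equilibrium and out-of-equilibrium properties, arXiv:2506.15400.
\bibitem{Baldassi} C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina, Phys. Rev. Lett. \textbf{115}, 128101 (2015).
\bibitem{ALS} E. Abbe, S. Li and A. Sly, Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster, STOC 2022, arXiv:2111.03084.
\bibitem{Barbier} D. Barbier, Finding the right path: statistical mechanics of connected solutions in constraint satisfaction problems, arXiv:2505.20954; see also arXiv:2601.23241.
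\bibitem{KD} J. Kent-Dobias, Very persistent random walkers reveal transitions in landscape topology, arXiv:2505.16653.
\bibitem{BDN} S. Bhamidi, P. S. Dey and A. B. Nobel, Energy landscape for large average submatrix detection problems in Gaussian random matrices, Probab. Theory Relat. Fields \textbf{168}, 919 (2017).
\bibitem{HK} A. Hegade and E. C. K{\i}z{\i}lda\u{g}, Large average subtensor problem: ground-state, algorithms, and algorithmic barriers, arXiv:2506.17118.
\bibitem{BGG} S. Bhamidi, D. Gamarnik and S. Gong, Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms, arXiv:2507.19259.
\bibitem{HS} B. Huang and M. Sellke, Tight Lipschitz hardness for optimizing mean field spin glasses, Comm. Pure Appl. Math. \textbf{78}, 60 (2025).
\bibitem{Wein} A. S. Wein, Optimal low-degree hardness of maximum independent set, Math. Stat. Learn. \textbf{4}, 221 (2022).
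\bibitem{SS} S. Shelah and J. Spencer, Zero-one laws for sparse random graphs, J. Amer. Math. Soc. \textbf{1}, 97 (1988).
\bibitem{Hr} E. Hrushovski, A new strongly minimal set, Ann. Pure Appl. Logic \textbf{62}, 147 (1993).
\bibitem{BS} D. Bienstock and P. Seymour, Monotonicity in graph searching, J. Algorithms \textbf{12}, 239 (1991).
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon} (AMS, 2001).
\bibitem{Versh} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{Frieze} A. M. Frieze, On the independence number of random graphs, Discrete Math. \textbf{81}, 171 (1990).
\end{thebibliography}

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We assume \eqref{eq.regime} throughout. ``For large $N$'' means that $k$ and $1/m$ are large in terms of the fixed constants. We use two standard facts.
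\begin{itemize}
\item A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its median by $t>0$ with probability at most $e^{-t^2/2\sigma^2}$, and likewise for the lower tail \cite{Ledoux}.
\item The principal submatrix $J_P$ of a fixed set $P$ satisfies $\EE\|J_P\|_{\rm op}\le C\sqrt{|P|}$, with $C$ an absolute constant \cite{Versh}.
\end{itemize}

\section{The slack function}

The only probabilistic input to the upper bounds is the following proposition. It provides a cost $c(P)$ that behaves, inside every set of $O(k)$ rows, like a sum of non-negative weights on pairs.

\begin{proposition}\label{prop.cost}
Fix $K\ge1$ and $\zeta\in(0,1)$. For large $N$, with probability at least $1-e^{-\zeta kL/4}$, there is a non-decreasing set function $c$ with $c(\emptyset)=0$ and the following property. For every $W$ with $x(W)\le K$ there are symmetric weights $\omega_{uv}\ge0$, $u,v\in W$, such that, writing $\omega(P)=\sum_{u,v\in P}\omega_{uv}$, for all $P\subset P'\subset W$,
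\begin{align}
 &c(P)\le\omega(P)\le c(P)+\zeta, \label{eq.A1}\\
 &\omega(P)\le x(P)+\zeta, \label{eq.A2}\\
 &a(P')-a(P)\le\frac2k\sum_{(u,v)\in P'^2\setminus P^2}\sqrt{\omega_{uv}}+\zeta. \label{eq.A3}
\end{align}
\end{proposition}

\begin{proof}
For $\tau>0$ let $d_\tau(P)$ be the squared Frobenius distance from $J_P$ to the symmetric matrices of operator norm at most $\tau$. The nearest such matrix $E^P$ is obtained by clipping the eigenvalues $\lambda_i$ of $J_P$ to $[-\tau,\tau]$. With $X^P=J_P-E^P$, and $\|\cdot\|_*$ the nuclear norm,
\begin{equation}
 d_\tau(P)=\|X^P\|_F^2=\sum_i(|\lambda_i|-\tau)_+^2,\qquad \partial_\tau d_\tau(P)=-2\|X^P\|_* .
\end{equation}
Let $P\subset W$, and let $Y$ be the restriction of $X^W$ to $P\times P$. Restriction increases neither the operator norm nor the nuclear norm. Hence $\|J_P-Y\|_{\rm op}\le\tau$, which gives $d_\tau(P)\le\|Y\|_F^2\le d_\tau(W)$. Also $\|Y-X^P\|_{\rm op}\le2\tau$, so
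\begin{equation}\label{eq.gap}
 0\le\|Y\|_F^2-d_\tau(P)\le2\,{\rm tr}\big[Y(Y-X^P)\big]\le4\tau\|X^W\|_*=-2\tau\,\partial_\tau d_\tau(W).
\end{equation}
The error on the right is small for most $\tau$. Let $\tau_0=\sqrt k\,L^{1/8}$ and $\tau_1=\sqrt k\,L^{3/8}$, and let $\langle\cdot\rangle$ be the average over $\tau\in[\tau_0,\tau_1]$ with probability density $4/(\tau\log L)$. Define
\begin{equation}
 c(P)=\frac{\langle d_\tau(P)\rangle}{4kL},\qquad \omega_{uv}=\frac{\langle(X^W_{uv})^2\rangle}{4kL}.
\end{equation}
Then $c$ is non-decreasing, and averaging \eqref{eq.gap} gives
\begin{equation}\label{eq.gap2}
 0\le\omega(P)-c(P)\le\frac{8}{\log L}\cdot\frac{d_{\tau_0}(W)}{4kL}.
\end{equation}

Fix $P$ with $|P|=n\le Kk$. The function $\sqrt{d_{\tau_0}(P)}$ is $\sqrt2$-Lipschitz in the independent entries of $J$. Its median is $0$ for large $N$, because $\EE\|J_P\|_{\rm op}=o(\tau_0)$. Therefore
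\begin{equation}
 \PP\big[d_{\tau_0}(P)>4kL\,(x(P)+\zeta/2)\big]\le e^{-nL-\zeta kL/2}.
\end{equation}
There are at most $(eN/n)^n=e^{nL}(ek/n)^n\le e^{nL+k}$ sets of size $n$. So, outside an event of probability at most $Kk\,e^{k-\zeta kL/2}\le e^{-\zeta kL/4}$,
\begin{equation}
 c(P)\le\frac{d_{\tau_0}(P)}{4kL}\le x(P)+\frac\zeta2\qquad\text{whenever }x(P)\le K.
\end{equation}
The right side of \eqref{eq.gap2} is then at most $8(K+1)/\log L\le\zeta/2$. This proves \eqref{eq.A1} and \eqref{eq.A2}.

For \eqref{eq.A3}, write $J_W=\langle X^W\rangle+\langle E^W\rangle$. We have $\langle X^W_{uv}\rangle\le\sqrt{4kL\,\omega_{uv}}$, which gives the sum in \eqref{eq.A3}. The matrix $\langle E^W\rangle$ contributes at most $2\tau_1Kk/(k^{3/2}\sqrt L)=2KL^{-1/8}\le\zeta$.
\end{proof}

Until the end of Section \ref{sec.span} we work on this event, and all sets of rows have size at most $Kk$. For $h\in(0,1)$ define the \emph{slack}
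\begin{equation}
 f(P)=(1+h)\,x(P)-c(P).
\end{equation}
It satisfies $f(\emptyset)=0$ and, whenever $x(P\cup Q)\le K$,
\begin{align}
 f(P\cup Q)+f(P\cap Q)&\le f(P)+f(Q)+2\zeta, \label{eq.F1}\\
 f(P\cup Q)&\le f(P)+2x(Q\setminus P), \label{eq.F2}\\
 f(P)&\ge h\,x(P)-\zeta. \label{eq.F3}
\end{align}
To get \eqref{eq.F1}, take $W=P\cup Q$ and combine \eqref{eq.A1} with $\omega(P)+\omega(Q)\le\omega(P\cup Q)+\omega(P\cap Q)$. Inequality \eqref{eq.F2} holds because $c$ is non-decreasing, and \eqref{eq.F3} follows from \eqref{eq.A1} and \eqref{eq.A2}.

The next lemma shows that gaining excess requires passing a barrier in the slack. It is here that the constant $\aI$ appears.

\begin{lemma}\label{lem.barrier}
Let $P_0\subset P_1\subset\dots\subset P_r=S$, where $S$ is a configuration and $x(P_i\setminus P_{i-1})\le\delta$ for all $i$. Then
\begin{equation}
 G(S)-G(P_0)\le\sqrt2\,\max_{0\le i\le r}\big[f(P_i)-f(S)\big]+h+5\delta+3\zeta .
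\end{equation}
\end{lemma}

\begin{proof}
We may assume $r\ge1$. Use the weights of $W=S$. Put $x_i=x(P_i)$, $\omega_i=\omega(P_i)$, $g_i=(1+h)x_i-\omega_i$ and $\theta_i=\sqrt{2x_i}$, and let $\Delta$ denote the increment from $i-1$ to $i$. The set $P_i^2\setminus P_{i-1}^2$ has at most $k^2\theta_i^2\Delta x_i$ elements. By \eqref{eq.A3} and Cauchy--Schwarz,
\begin{equation}
 a(S)-a(P_0)-\zeta\le\sum_{i=1}^r2\theta_i\sqrt{\Delta x_i\,\Delta\omega_i}\le\sum_{i=1}^r\theta_i(\Delta x_i+\Delta\omega_i)
 =(2+h)\sum_{i=1}^r\theta_i\Delta x_i-\sum_{i=1}^r\theta_i\Delta g_i .
\end{equation}
The Riemann sum satisfies
\begin{equation}
 \sum_{i=1}^r\theta_i\Delta x_i\le\int_{x_0}^1\sqrt{2x}\,dx+\sqrt2\,\delta=\frac{\aI}{2}\big(1-x_0^{3/2}\big)+\sqrt2\,\delta ,
\end{equation}
so the first term is at most $\aI(1-x_0^{3/2})+h+5\delta$. Summation by parts gives
\begin{equation}
 -\sum_{i=1}^r\theta_i\Delta g_i=\theta_1(g_0-g_r)+\sum_{i=2}^r(\theta_i-\theta_{i-1})(g_{i-1}-g_r)\le\sqrt2\,\max_i\,(g_i-g_r).
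\end{equation}
Finally, $g_i-g_r\le f(P_i)-f(S)+\zeta$ by \eqref{eq.A1}.
\end{proof}

\section{Bounded depth: proof of Theorem \ref{thm.depth}}\label{sec.depth}

\paragraph*{Constants ---}
Choose an integer $n\ge3$ such that $h:=2/n\le\eta/10$, and set
\begin{equation}\label{eq.const}
 \ell=n+1,\qquad\delta=\frac h5,\qquad K=\frac{2(2n+3)}{h},\qquad R=\frac{2K}{\delta}+1,\qquad 0<\zeta\le\frac{h}{2R+2}.
\end{equation}
We prove that every family has depth at most $\ell$ on the event of Proposition \ref{prop.cost}, for any such $\zeta$. By \eqref{eq.F3},
\begin{equation}\label{eq.size}
 x(P)\le K\ \text{ and }\ f(P)\le2n+2\qquad\Longrightarrow\qquad x(P)\le K/2 .
\end{equation}

\paragraph*{Ladders ---}
A set $U$ is \emph{closed} if $f(Z)\ge f(U)$ for all $Z\supset U$ with $x(Z)\le K$. A \emph{ladder over $U$} is a chain $U=O_0\subset O_1\subset\dots\subset O_r$ with $x(O_r)\le K$ and $x(O_i\setminus O_{i-1})\le\delta$ for all $i$. The $O_i$ are its \emph{rungs}, $O_r$ is its \emph{top}, and its \emph{height} is $\max_if(O_i)-f(U)$. It \emph{covers} $S$ if $S\subset O_r$.

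\begin{lemma}\label{lem.prune}
Let $S$ be a configuration that is not pinned by $U$ and is covered by a ladder over $U$ of height at most $w$. Then $S$ is covered by a new ladder over $U$ with two properties.

\noindent(a) Each new rung $O'$ is contained in an old rung $O$ with $f(O')\le f(O)$.

\noindent(b) The new top $T$ satisfies $f(T)\le f(U)+w-3h$.
\end{lemma}

\begin{proof}
As long as some $0<i<r$ has $x(O_{i+1}\setminus O_{i-1})\le\delta$, delete the rung $O_i$. When this stops, $r\le R$.

Let $\nu(Z)$ be the number of indices $i$ with $O_i\subset Z$. Choose $T$ to minimize $f(Z)-2\zeta\nu(Z)$ among the sets with $S\cup U\subset Z\subset O_r$. Since $1\le\nu(Z)\le R+1$ for these sets,
\begin{equation}\label{eq.nearmin}
 f(T)\le f(Z)+2\zeta R\qquad\text{whenever }S\cup U\subset Z\subset O_r .
\end{equation}
The sets $O_i\cap T$ form a ladder over $U$ with top $T$, and it covers $S$.

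For (a) we show that $f(O_i\cap T)\le f(O_i)$. This is trivial if $O_i\subset T$. Otherwise $\nu(T\cup O_i)\ge\nu(T)+1$, so $f(T\cup O_i)\ge f(T)+2\zeta$ by the choice of $T$. The claim now follows from \eqref{eq.F1}. Note that (a) has no error term, so the lemma can be applied any number of times along a path.

For (b), apply Lemma \ref{lem.barrier} to $P_i=S\cap O_i$. As $S$ is not pinned, $G(S)-G(P_0)>\eta\ge10h$, while $h+5\delta+3\zeta\le3h$. Hence some $i$ has $f(S\cap O_i)\ge f(S)+4h$. By \eqref{eq.F1},
\begin{equation}
 f(S\cup O_i)\le f(O_i)-4h+2\zeta\le f(U)+w-4h+2\zeta .
\end{equation}
Take $Z=S\cup O_i$ in \eqref{eq.nearmin} and use $2\zeta(R+1)\le h$.
\end{proof}

\begin{proposition}\label{prop.induction}
Let $0\le j\le n$, and let $U$ be closed with $f(U)\le2(n-j)$. Let $\cF$ be a family of configurations, none pinned by $U$, each covered by a ladder over $U$ of height at most $jh$. Then $\cF$ has depth at most $j$.
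\end{proposition}

\begin{proof}
We use induction on $j$. If $j=0$ and $S\in\cF$, Lemma \ref{lem.prune} gives $T\supset U$ with $f(T)<f(U)$. This is impossible since $U$ is closed, so $\cF$ is empty.

Let $j\ge1$ and $w=jh\le2$. By \eqref{eq.size}, every rung of a ladder over $U$ of height at most $w$ has size at most $Kk/2$. Fix a $\delta$-component $\cC$ of $\cF$ and a configuration $S_0\in\cC$. Let $T_0$ be the top of a ladder over $U$ of height at most $w$ that covers $S_0$. Call a ladder over $U$ \emph{low} if it has height at most $w$ and each rung $O$ satisfies
\begin{equation}\label{eq.low}
 O\subset T_0\qquad\text{or}\qquad f(O)\le f(U)+w-2h .
\end{equation}

We claim that every member of $\cC$ is covered by a low ladder. This holds for $S_0$. Suppose it holds for $S\in\cC$, and let $S'\in\cC$ satisfy $x(S'\setminus S)\le\delta$. Apply Lemma \ref{lem.prune} to a low ladder covering $S$. The new ladder is low by (a). Append to it the rung $T\cup S'$, which adds at most $\delta k$ rows because $S\subset T$. By (b) and \eqref{eq.F2},
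\begin{equation}
 f(T\cup S')\le f(U)+w-3h+2\delta\le f(U)+w-2h .
\end{equation}
So $S'$ is covered by a low ladder, and the claim follows because $\cC$ is connected.

Let $U'$ minimize $f$ among the supersets of $T_0$ of size at most $Kk$. Then $U'$ is closed and $f(U')\le f(T_0)\le2(n-j+1)$. By \eqref{eq.size}, $x(U')\le K/2$. If $(O_i)$ is a low ladder, then $(O_i\cup U')$ is therefore a ladder over $U'$. A rung $O_i\subset T_0$ becomes $U'$. For any other rung we have $f(O_i\cap U')\ge f(U)$ because $U$ is closed, so \eqref{eq.F1} and \eqref{eq.low} give
\begin{equation}
 f(O_i\cup U')-f(U')\le f(O_i)-f(O_i\cap U')+2\zeta\le w-2h+2\zeta\le(j-1)h .
\end{equation}
Thus every member of $\cC$ is covered by a ladder over $U'$ of height at most $(j-1)h$. By induction, the members of $\cC$ not pinned by $U'$ form a family of depth at most $j-1$.
\end{proof}

To conclude, let $U_0$ minimize $f$ among all sets of size at most $Kk$. It is closed, $f(U_0)\le0$, and $x(U_0)\le K/2$. Adding the rows of any configuration $S$ to $U_0$ one at a time gives a ladder covering $S$. Its height is at most $2=nh$ by \eqref{eq.F2}. By Proposition \ref{prop.induction}, every family of configurations not pinned by $U_0$ has depth at most $n$. Hence every family has depth at most $n+1=\ell$. \qed

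\section{Bounded span: proof of Theorem \ref{thm.main}(ii)}\label{sec.span}

We first show that a set of $O(k)$ rows cannot contain many subsets with large excess and small mutual overlaps.

\begin{proposition}\label{prop.cores}
For all $K\ge1$, $q\in[0,1)$ and $\eta>0$ there is an integer $D$ such that the following holds on the event of Proposition \ref{prop.cost}, if $\zeta\le\eta/9$. Let $x(U)\le K$, and let $A_1,\dots,A_D\subset U$ satisfy $x(A_i)\le1$ and $x(A_i\cap A_j)\le q$ for $i\ne j$. Then
\begin{equation}
 \min_iG(A_i)\le(2-\aI)\,q^{3/2}+\eta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho\in(0,1)$ and the integer $d\ge2$ be constants to be chosen. By Ramsey's theorem, if $D$ is large there are $d$ of the sets, say $A_1,\dots,A_d$, and a multiple $s\in[\rho,q+\rho]$ of $\rho$, such that
\begin{equation}
 s-\rho\le x(A_i\cap A_j)<s\qquad(1\le i<j\le d).
\end{equation}
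Use the weights of $W=A_1\cup\dots\cup A_d$. For $u,v\in W$ let $p_{uv}$ be the fraction of these $d$ sets that contain both $u$ and $v$. Put
\begin{equation}
 \pi_u=p_{uu}>0,\qquad\lambda_u=\min(1,\sqrt2\,\pi_u),\qquad\lambda_{uv}=\min(\lambda_u,\lambda_v).
\end{equation}
Let $\bar a$, $\bar x$ and $\bar G$ be the averages of $a(A_i)$, $x(A_i)$ and $G(A_i)$ over $i\le d$. By \eqref{eq.A3} and the AM--GM inequality,
\begin{equation}\label{eq.amgm}
 \bar a-\zeta\le\frac2k\sum_{u,v}p_{uv}\sqrt{\omega_{uv}}\le\sqrt s\sum_{u,v}\lambda_{uv}\,\omega_{uv}+\frac1{\sqrt s\,k^2}\sum_{u,v}\frac{p_{uv}^2}{\lambda_{uv}} .
\end{equation}
For the first sum, \eqref{eq.A2} gives
\begin{equation}
 \sum_{u,v}\lambda_{uv}\,\omega_{uv}=\int_0^1\omega(\{u:\lambda_u>t\})\,dt\le\frac1k\sum_u\lambda_u+\zeta .
\end{equation}
For the second, we use $1/\lambda_{uv}\le1/\lambda_u+1/\lambda_v-1$ together with
\begin{equation}
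 \frac1k\sum_vp_{uv}^2=\frac1{d^2}\sum_{i,j\le d}\mathbf 1\{u\in A_i\cap A_j\}\,x(A_i\cap A_j)\le s\pi_u^2+\frac{\pi_u}d .
\end{equation}
Since $\pi_u\le\lambda_u$ and $x(W)\le K$, this yields
\begin{equation}
 \frac1{k^2}\sum_{u,v}\frac{p_{uv}^2}{\lambda_{uv}}\le\frac sk\sum_u\Big(\frac2{\lambda_u}-1\Big)\pi_u^2+\frac{2K}d .
\end{equation}
Next,
\begin{equation}
 \lambda_u+\Big(\frac2{\lambda_u}-1\Big)\pi_u^2\le2\sqrt2\,\pi_u-(2\sqrt2-2)\,\pi_u^2 .
\end{equation}
Indeed, for $\pi_u\le1/\sqrt2$ the left side is $2\sqrt2\pi_u-\pi_u^2$, and $2\sqrt2-2<1$. For $\pi_u\ge1/\sqrt2$ it is $1+\pi_u^2$, and the inequality reads $(1-\pi_u)\big((2\sqrt2-1)\pi_u-1\big)\ge0$.

Moreover $\frac1k\sum_u\pi_u=\bar x$ and $\frac1k\sum_u\pi_u^2=d^{-2}\sum_{i,j\le d}x(A_i\cap A_j)\ge s-\rho$. Inserting these bounds in \eqref{eq.amgm}, and using $\rho\le s\le2$, we get
\begin{equation}
 \bar a\le2s^{3/2}+2\sqrt{2s}\,(\bar x-s)+2\rho+\frac{2K}{d\sqrt\rho}+3\zeta .
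\end{equation}
By convexity, $\aI\,x^{3/2}\ge\aI\,s^{3/2}+2\sqrt{2s}\,(x-s)$ for all $x\ge0$. Therefore
\begin{equation}
 \bar G\le(2-\aI)(q+\rho)^{3/2}+2\rho+\frac{2K}{d\sqrt\rho}+\frac\eta3 .
\end{equation}
It remains to take $\rho$ small and then $d$ large.
\end{proof}

We now prove Theorem \ref{thm.main}(ii). Let $\eta=(a-\ap(q))/3$. Take $K,\ell,\delta$ from \eqref{eq.const} and $D$ from Proposition \ref{prop.cores}. Take $\zeta$ small enough for both, and put $\gamma=\zeta/4$ and $M=(2D)^\ell$. Suppose that the event of Proposition \ref{prop.cost} holds and that $\cL_a$ contains a $\delta$-path of span $M$ at overlap $q$.

If a set $U$ with $x(U)\le K$ pins $S\in\cL_a$, then
\begin{equation}
 G(S\cap U)\ge a-\aI-\eta=(2-\aI)\,q^{3/2}+2\eta .
\end{equation}
By Proposition \ref{prop.cores}, $U$ cannot pin configurations in $D$ pairwise non-adjacent pieces. So it pins configurations in fewer than $2D$ pieces.

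We claim that a family of depth at most $j$ cannot contain all the configurations of $(2D)^j$ consecutive pieces. This is clear for $j=0$. If a family of depth at most $j+1$ contains $(2D)^{j+1}$ consecutive pieces, they lie in one $\delta$-component. Let $U$ be the set that the definition of depth provides for this component. Split the pieces into $2D$ runs of $(2D)^j$ consecutive pieces. Some run has no configuration pinned by $U$, so it lies in a family of depth at most $j$. The claim follows by induction.

By Section \ref{sec.depth}, $\cL_a$ has depth at most $\ell$. This contradicts the claim for $j=\ell$. \qed

\section{Construction of the paths}\label{sec.paths}

Fix $\varepsilon\in(0,1)$. A row $u\notin P$ is \emph{good for $P$} if
\begin{equation}
 \sum_{v\in P}J_{uv}\ge(1-\varepsilon)\sqrt{2|P|L}.
\end{equation}
A set of rows $V$ is \emph{rich} if every $P\subset[N]$ with $|P|<k$ has at least two good rows in $V$. A \emph{completion of $P$ in $V$} is a configuration obtained from $P$ by adding rows of $V$ one at a time, each good for the current set. Partition $[N]$ into $\lceil m^{-\varepsilon/2}\rceil+1$ fixed \emph{zones} $V_1,V_2,\dots$ whose sizes differ by at most one.

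\begin{lemma}\label{lem.rich}
W.h.p.\ all entries of $J$ are at most $\Lambda=3\sqrt{\log N}$ in absolute value, every zone is rich, and the complement of every set of at most $m^{-\varepsilon/2}k$ rows is rich.
\end{lemma}

\begin{proof}
The first claim is a union bound. Fix $P$ with $|P|<k$ and a zone. For large $N$ the zone has at least $Nm^{\varepsilon/2}/2$ rows outside $P$. They are good independently, each with probability at least $m^{(1-\varepsilon)^2+o(1)}\ge m^{1-\varepsilon}$. The expected number of good rows is thus at least $km^{-\varepsilon/2}/2$. By Chernoff's bound there are at least $2k$ of them, except with probability $\exp(-km^{-\varepsilon/2}/16)$.

There are at most $e^{k(L+1)}$ sets $P$, and $m^{-\varepsilon/2}\gg L$. So w.h.p.\ every zone has $2k$ good rows for every $P$. Finally, a set of at most $m^{-\varepsilon/2}k$ rows meets some zone in at most $k$ rows.
\end{proof}

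We work on this event. Note that $\Lambda=o(\sqrt{kL})$, since $\log N=L+\log k$.

\begin{proposition}\label{prop.lift}
Let $V$ be rich and let $P_0,\dots,P_T$ be a swap path of sets of size $n\le k$. Let $S$ and $S'$ be completions in $V$ of $P_0$ and $P_T$. For large $N$, $S$ and $S'$ are joined by a swap path whose configurations lie in $V\cup P_0\cup\dots\cup P_T$ and have excess at least $\min_tG(P_t)-2\varepsilon$.
\end{proposition}

\begin{proof}
There is nothing to prove if $n=k$. Otherwise, let $u_0$ and $u'$ be the first rows added in the two completions. For $1\le t\le T$ choose $u_t\in V$ that is good for $P_t$ and is not in $P_{t-1}$. This is possible because $P_{t-1}\setminus P_t$ has at most one row. Writing $P+u$ for $P\cup\{u\}$, the sequence
\begin{equation}
 P_0+u_0,\quad P_0+u_1,\quad P_1+u_1,\quad P_1+u_2,\quad\dots,\quad P_T+u_T,\quad P_T+u'
\end{equation}
is a swap path of sets of size $n+1$. Its endpoints have the completions $S$ and $S'$. In each term $P_t+u$, the row $u$ is good for a set within one swap of $P_t$, so its sum towards $P_t$ is at least $(1-\varepsilon)\sqrt{2nL}-2\Lambda$.

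Repeat this until the size is $k$. Each configuration $S''$ of the final path extends some $P_t$, and uniformly in $n$,
\begin{equation}
 a(S'')-a(P_t)\ge\frac{2}{k^{3/2}\sqrt L}\sum_{i=n}^{k-1}\Big[(1-\varepsilon)\sqrt{2iL}-2\Lambda\Big]=(1-\varepsilon)\,\aI\big(1-(n/k)^{3/2}\big)-o(1).
\end{equation}
Since $\aI<2$, this gives $G(S'')\ge G(P_t)-2\varepsilon$.
\end{proof}

We also need the value of the optimum. It is known in various ranges of $k$ (see \cite{BDN}). We include a short proof for the whole regime \eqref{eq.regime}, by Frieze's combination of the second moment with concentration \cite{Frieze}.

\begin{lemma}\label{lem.gs}
Fix $q\in[0,1]$. W.h.p.\ there is a set $B$ of $\lfloor qk\rfloor$ rows with $a(B)\ge2q^{3/2}-\varepsilon$.
\end{lemma}

\begin{proof}
For $q=0$ take $B=\emptyset$. Otherwise let $n=\lfloor qk\rfloor$. For $|B|=n$ let $g_B=\binom n2^{-1/2}\sum_{u<v\in B}J_{uv}$, a standard Gaussian. Put $t^2=2\log\binom Nn=(2+o(1))nL$, and let $Z$ count the sets with $g_B\ge t$. Then $\EE Z\ge1/(3t)$ for large $N$.

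If $|B\cap B'|=j$, the correlation $\rho$ of $g_B$ and $g_{B'}$ lies in $[0,(j/n)^2]$, so $\rho/(1+\rho)\le j/(2n)$. Hence
\begin{equation}
 \PP[g_B+g_{B'}\ge2t]\le e^{-t^2/(1+\rho)}\le e^{-t^2}e^{t^2j/(2n)}\le\binom Nn^{-2}\Big(\frac{eN}n\Big)^j .
\end{equation}
The fraction of pairs with $|B\cap B'|=j$ is at most $\binom nj(n/N)^j$. So $\EE Z^2\le(1+e)^n$, and $\PP[\max_Bg_B\ge t]\ge(3t)^{-2}(1+e)^{-n}$.

The maximum is a $1$-Lipschitz function of the entries. Its median is therefore at least $t-O(\sqrt{n+\log t})=(1-o(1))t$, and w.h.p.\ the maximum is at least $(1-o(1))t$. This means $a(B)\ge2q^{3/2}-o(1)$ for the maximizing set.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm.main}(i) ---}
Choose $\varepsilon\in(0,1)$ with $3\varepsilon\le\ap(q)-a$, and take $B$ from Lemma \ref{lem.gs}. Let $S_j$ be a completion of $B$ in the zone $V_j$. Apply Proposition \ref{prop.lift} with $T=0$, $P_0=B$ and $V=V_j\cup V_{j+1}$. It joins $S_j$ to $S_{j+1}$ inside $B\cup V_j\cup V_{j+1}$, at level at least
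\begin{equation}
 \aI+G(B)-2\varepsilon\ge\ap(q)-3\varepsilon\ge a .
\end{equation}
Take these paths as the pieces. Configurations in non-adjacent pieces share only rows of $B$. So the span at overlap $q$ is at least $m^{-\varepsilon/2}$. \qed

\paragraph*{Proof of Theorem \ref{thm.web} ---}
(i) When $\IGP$ adds a row to $i\ge1$ chosen rows, it looks only at entries it has not seen before. The sum of the new row towards the chosen ones is thus $\sqrt i\,\xi_i$, where each $\xi_i$ is distributed as the maximum of $\lfloor1/m\rfloor$ independent standard Gaussians. We have $\EE|\xi_i/\sqrt{2L}-1|\to0$. Every initial segment $P$ of the output satisfies
\begin{equation}
 |G(P)|\le\frac{2\sqrt2}k\sum_{i=1}^{k-1}\Big|\frac{\xi_i}{\sqrt{2L}}-1\Big|+O(1/k),
\end{equation}
and the right side tends to $0$ in probability.

(iii) The set $V=[N]\setminus U$ is rich. Fix any completion $\hat S_0$ of $\emptyset$ in $V$. Let $S\subset V$ be $\varepsilon$-greedy, with initial segments $\emptyset=Q_0\subset\dots\subset Q_k=S$. For $i\ge1$ let $\hat S_i$ be a completion of $Q_i$ in $V$, so that $\hat S_k=S$.

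For $i<k$, the configuration $\hat S_i$ is a completion of $Q_i+u$ for some row $u$ that is good for $Q_i$. Hence $G(Q_i+u)\ge G(Q_i)-3/k\ge-2\varepsilon$. The sets $Q_i+u$ and $Q_{i+1}$ differ by at most one swap. Proposition \ref{prop.lift} therefore joins $\hat S_i$ to $\hat S_{i+1}$ inside $V$, with excess at least $-4\varepsilon$. So every such $S$ is joined to $\hat S_0$ inside $V$, in $\cL_{\aI-4\varepsilon}$.

(ii) Apply (iii) with $U=\emptyset$. Take for $\hat S_0$ the first configuration of the path built in the proof of Theorem \ref{thm.main}(i) with $B=\emptyset$. That path has excess at least $-2\varepsilon$ and span at least $m^{-\varepsilon/2}$ at overlap $0$. \qed

\section{Proofs of the corollaries}

For $a>\aI$, fix $a'\in(\aI,a)$ and let $M,\delta,\gamma$ be given by Theorem \ref{thm.main}(ii) for $a'$ and $q=0$. We apply that theorem to matrices whose size is a fixed multiple of $N$, with the same $k$. This changes $L$ by $O(1)$. For large $N$, a configuration at level $a$ in the original normalization is thus at level at least $a'$ in the new one.

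\paragraph*{Proof of Corollary \ref{cor.lro} ---}
The proof of Theorem \ref{thm.web}(i) also applies to $\IGP$ run on half of the rows. So (i) follows from Theorem \ref{thm.web}(ii).

For (ii), by conditioning on any auxiliary randomness we may assume that the rules are deterministic. Take a Gaussian matrix whose rows form blocks $Z_0,\dots,Z_n$ of size $N/2$. Apply the first rule in the even blocks and the second rule in the odd blocks. Let $p_n$ be the probability that, for every $i<n$, the outputs in $Z_i$ and $Z_{i+1}$ are joined by a $\delta$-path at level $a$ inside $Z_i\cup Z_{i+1}$. We must bound $p_1$.

In a chain with blocks $Z_0,\dots,Z_{2n}$, condition on the entries inside $Z_n$. The events for the two halves of the chain become independent, and by reflection they have the same conditional probability. Jensen's inequality gives $p_{2n}\ge p_n^2$.

Now fix a power of two $n\ge M$. On the event defining $p_n$, the first $M$ connecting paths form a $\delta$-path of span $M$ at overlap $0$. Hence $p_1^n\le p_n\le e^{-\gamma kL}$, which proves (ii) with $\gamma/n$ in place of $\gamma$. \qed

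\paragraph*{Proof of Corollary \ref{cor.track} ---}
Take a Gaussian matrix of size $(M+1)N$. Consider its principal submatrices on the rows $t+1,\dots,t+N$, for $0\le t<MN$, with rows relabelled modulo $N$. They have the same joint law as the matrices $J^{(t)}$.

A $\delta/2$-path $(S_t)$ as in the statement becomes a path in the large matrix whose steps exchange at most $\delta k/2+1\le\delta k$ rows. Cut it into $M$ pieces of $N$ consecutive times. The $j$-th piece uses only rows with indices strictly between $(j-1)N$ and $(j+1)N$, so the path has span $M$ at overlap $0$. By Theorem \ref{thm.main}(ii), w.h.p.\ there is no such path. This proves the corollary with $\delta/2$ in place of $\delta$. \qed

\end{document}
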